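# Rent or Buy: The Message Complexity of Learning a Linear Model on Any Graph

Claude

*Autonomous unpublished manuscript*

***Abstract*—Labelled data points are stored at the nodes of a graph, and one node wants the linear model that minimizes their average loss. Ayache and El Rouayheb asked how a token should sample the nodes, given the smoothness constants $L_i$ of the losses. We determine how many vector messages this task requires, for every graph and every list of constants. The answer is the value of a rent-or-buy network design problem. It is tight up to polylogarithmic factors for least squares, and up to a subpolynomial factor for the class of all smooth convex losses.**

**A single token attains the bound. The lower bound covers all randomized protocols that exchange linear combinations of the data, including gossip. The usual square-root dependence on the condition number is never optimal for this problem. With one point per node, the exponent is $1/3$ on a ring, $1/4$ on a two-dimensional torus, and $1/(2s)$ on a torus of dimension $s\ge2$.**

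***Index Terms*—Decentralized learning, token algorithms, weighted sampling, message complexity.**

## I. Introduction

Training data is spread over a graph whose nodes talk only to their neighbors. One node, called node 1, wants the model that minimizes the average loss. Ayache and El Rouayheb [1] let a token carry the model along a random walk and asked how the walk should choose its nodes. Following [2], they visit each node in proportion to its smoothness constant $L_i$, and obtain a bound in terms of the mean $\overline L$ instead of the maximum. This raises a sharper question. Given the graph and the $L_i$, how few messages suffice, and can one token do as well as any other protocol?

Most later work treats the local losses as arbitrary smooth convex functions. In [1], however, a node holds a single labelled point, and the model in the experiments is linear. Such a loss is described by one vector and one label, so it costs no more to send than a gradient. An algorithm can therefore bring the model to a point many times, or move the point once. We show that this choice determines the complexity.

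Let the graph have $N$ nodes and hold $n$ points, with point $i$ at node $v_i$. For accuracy $\epsilon$ over a ball of radius $R$, put

$$\ell_i=\frac{L_iR^2}{n\epsilon},\qquad \kappa=\sum_i\ell_i=\frac{\overline LR^2}{\epsilon},\qquad q_i(k)=\min\Big\{1,\frac{\ell_i}{k^2}\Big\},$$

$$\Psi(k)=\min_F\Big\{k|F|+\sum_i q_i(k)\,\mathrm{dist}(v_i,F)\Big\},\qquad \Gamma=N+\sup_{k>0}\Psi(k).\tag{1}$$

Here $F$ ranges over subtrees of the graph, single nodes included, and $|F|$ is its number of edges. Thus $\Psi(k)$ is the cost of sampling points with probabilities $q_i(k)$, moving them to a tree, and touring that tree $k$ times. Our contributions are the following.

1) We give a single-token algorithm that uses $\Gamma\,(n+\kappa)^{o(1)}$ hops for any smooth convex loss. A second algorithm uses $O(\Gamma\log^4(n+\kappa))$ hops for least squares.
2) We prove that every vector protocol needs $\Omega(\Gamma/\log^2n)$ messages, even for least squares. The bound holds for each graph and each list $(L_i)$.
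3) We evaluate $\Gamma$ on standard graphs. On the two-dimensional torus with $n=N$, equal $L_i$ and $\kappa=N^2$, the complexity is $N^{5/4+o(1)}$. The best of the earlier guarantees reviewed below is of order $N^{3/2}$.

## II. Model

### A. Network model and problem formulation

The graph $G=(V,E)$ is connected and undirected, with $N\ge2$ nodes and diameter $D$. Every node holds at least one of the points $(x_i,y_i)\in\mathbb R^d\times\mathbb R$. The setting of [1] has $n=N$. Node 1 must output $w\in\mathcal W=\{w:\|w\|\le R\}$ such that, with probability at least $2/3$,

$$f(w)\le\min_{\mathcal W}f+\epsilon,\qquad f=\frac1n\sum_{i=1}^nf_i,\qquad f_i(w)=\phi(x_i^\top w,y_i).\tag{2}$$

The graph, the locations $v_i$, the loss $\phi$ and the numbers $L_i,R,\epsilon$ are known in advance. Least squares is the case $\phi(t,y)=\frac12(t-y)^2$.

In a *vector protocol*, each node keeps a list of vectors, initially its own $x_i$.

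- At no cost, a node may add to its list a linear combination of its vectors.
- At no cost, it may announce to all nodes its labels, or the inner product of two of its vectors.
- A *message* copies one vector to the list of a neighbor.

All decisions, including the coefficients, may depend arbitrarily on the announcements and on shared random coins. The output is a vector in the list of node 1.

Local gradients, local proximal steps and projection onto $\mathcal W$ are all free in this model. It therefore contains the usual gossip, primal-dual and token methods started at zero. It does not contain coordinate-wise compression or sketching. Our algorithms make no announcements, and their token carries at most two vectors and $O(1)$ scalars.

### B. Existing algorithms

*Gossip and tokens:* Optimal gossip methods for general smooth losses use a number of rounds that grows as the square root of the condition number [3]. A gossip method for linear models is given in [4]. Token methods are developed in [5]–[7], and [8] treats the trapping of the weighted walk of [1]. The square-root lower bounds of [3], [7] use local losses of high rank.

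*Variance reduction:* Accelerated sampling methods use $\tilde O(n+\sqrt{n\kappa})$ gradients [9], which is optimal for general components [10]. These counts ignore the distance between samples.

*Using the linear structure:* Collecting all the data takes at most $nD$ messages. For least squares, $\tilde O(\kappa^{1/3})$ full gradients suffice [11]. Bit complexity in the coordinator model, a different measure, is studied in [13].

The closest work is that of Jin, Karmarkar, Sidford and Wang [12]. They show that one sample can be reused throughout an accelerated proximal method. In our notation, $\tilde O(k)$ full gradients and $\tilde O(\kappa/k^2)$ sampled points suffice. Routing their method on $G$ gives $\tilde O(N+N^{2/3}(D\kappa)^{1/3})$ messages. One level of Algorithm 1 is essentially their scheme.

*What is missing:* These bounds do not determine the complexity of (2) on a given graph. On a torus of dimension two or more, it is polynomially better to move many points a short way and a few points a long way.

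## III. Algorithm

Set $h_i(w)=f_i(Rw)/(n\epsilon)$. From now on $\mathcal W$ is the unit ball, with projection $\Pi$, and we must minimize $h=\sum_ih_i$ to within 1. Ignoring points with $x_i=0$, write $h_i(w)=\varphi_i(u_i^\top w)$, where $u_i$ is a unit vector and $\varphi_i'$ is $\ell_i$-Lipschitz. Define

$$B=n+\kappa,\qquad\Lambda=\log_2B,\qquad \mathrm{prox}_g(z)=\arg\min_{w\in\mathcal W}\ g(w)+\tfrac12\|w-z\|^2 .$$

Both algorithms approximate $\bar w=\mathrm{prox}_h(0)$. They then take one projected gradient step on $P=h+\frac12\|\cdot\|^2$, with step size $1/(\kappa+1)$, and deliver the result to node 1.

*Backbones.* Lemma 4 provides a node $o$, called the hub, and trees $F(k)\ni o$ with

$$k|F(k)|+\sum_iq_i(k)\,\mathrm{dist}(v_i,F(k))\le3\Gamma,\qquad F(k)=\{o\}\ \text{ for }k\ge n.\tag{3}$$

Given integers $K,J$ with $K^J\ge n$, let $F_0$ be a spanning tree and let $F_j=F(K^j)$ for $1\le j\le J$.

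Samples have levels $0,\dots,J$. At the start, the token copies each point of a level-$j$ sample to the nearest node of $F_j$. After that, a weighted sum of gradients over the sample costs one *tour* of $F_j$, which is $2|F_j|$ hops. All other computation happens at the hub.

*Nested samples.* For general losses, take a large absolute constant $C_0$ and set

$$T=\lceil C_0\Lambda^2\rceil,\qquad J=\big\lceil\sqrt{\ln n/\ln T}\big\rceil,\qquad K=\lceil n^{1/J}\rceil .$$

Let $\rho_{i0}=1$, and let $\rho_{ij}=\min\{1,5\ell_i/K^{2j}\}$ for $j\ge1$. The sample of level 0 consists of all points. A sample $S$ of level $j<J$ has $T$ independent children $S_1,\dots,S_T$. Each child keeps each $i\in S$ independently with probability $\rho_{i,j+1}/\rho_{ij}$. All samples are drawn once. For $S$ of level $j$, put

$$h_S=K^{-2j}\sum_{i\in S}h_i/\rho_{ij}.$$

The tolerances are

$$\zeta_j=\tfrac13(2KT^2)^{-j},\qquad\sigma=\frac{\zeta_J}{24nK^2B},\qquad\delta_j=\sigma^{j+1},\qquad\eta_j=\frac{\delta_j}{8nK^2}.$$

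**Algorithm 1** $\mathrm{Solve}(S,z)$, for a sample $S$ of level $j$

1. If $j=J$, return $\mathrm{prox}_{h_S}(z)$, computed at the hub.
2. Let $g=h_S/K^2$. Write $\nabla g(a)=\sum_{i\in S}\alpha_i(a)u_i$, where $\alpha_i(a)=\varphi_i'(u_i^\top a)/(\rho_{ij}K^{2j+2})$. Set $w_{-1}=w_0=0$.
3. For $t=0,\dots,KT-1$:
   - Set $z_t=K^{-2}z+(1-K^{-2})\big(w_t+\frac{K-1}{K+1}(w_t-w_{t-1})\big)$ and $a_0=0$.
   - For $s=1,\dots,T$, set $a_s=\mathrm{Solve}\big(S_s,\ z_t-\nabla g(a_{s-1})+\nabla h_{S_s}(a_{s-1})\big)$.
   - Draw a fresh $\theta_t$ uniformly from $[0,1)$. Let $[\cdot]_t$ denote rounding down to the grid $\eta_j(\theta_t+\mathbb Z)$.
   - Set $w_{t+1}=\Pi\big(z_t-\sum_{i\in S}[\alpha_i(a_T)]_t\,u_i\big)$.
4. Return $w_{KT}$.

The top call uses the level-0 sample and $z=0$.

For least squares, write $h(w)=\frac12w^\top Hw-b^\top w+\text{const}$, where $H=\sum_iH_i$ and $H_i=\nabla^2h_i$. One sample per level is then enough.

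**Algorithm 2** Least squares

1. Set $K=2$, $J=\lceil\log_2n\rceil$ and $\gamma=12J^2\ln(6nJ)$. For each $j=1,\dots,J$, sample each point independently with probability $\rho_{ij}=\min\{1,\gamma\ell_i/4^j\}$. Let $\hat H_j$ be the sum of $H_i/\rho_{ij}$ over this sample, and let $\hat H_0=H$.
2. For $\mu\ge1$, let $A_j=\hat H_j+\mu4^jI$. Starting from $Z_J=A_J^{-1}$ and $c_J=1$, define for $j=J-1,\dots,0$

$$Y=e^{-2/J}Z_{j+1},\quad a=\frac{e^{-4/J}}{4c_{j+1}},\quad Z_j=\frac{4\big((1+a)Y-YA_jY\big)}{(1+a)^2},\quad c_j=\frac{(1+a)^2}{4a}.$$

3. Approximate $w(\mu)=A_0^{-1}b$ by iterating $w\leftarrow w+Z_0(b-A_0w)$ from zero, applying $Z_0$ recursively.
4. Find by bisection the least $\mu\ge1$ with $\|w(\mu)\|\le1$, and return the approximation of $w(\mu)$.

**Remark 1.** The outer loop of Algorithm 1 is an accelerated proximal point method [15], and its inner step is the corrected subproblem of DANE [16]. The rounding makes it safe to reuse the children of $S$. It replaces the added noise of [12] by a device due to Saks and Zhou [17]. Algorithm 2 is a multilevel Chebyshev preconditioner [18]; see [19] for recursive preconditioning of regularized regression.

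**Remark 2.** Computing $\Psi(k)$ is a rent-or-buy problem, which has polynomial-time constant-factor approximations [14]. Both algorithms copy data points to other nodes, which must store them. We make no privacy claim.

## IV. Convergence Analysis

**Assumption 1.** *Each $f_i$ in (2) is convex and has an $L_i$-Lipschitz gradient, where $L_i>0$.*

All implied constants in the three theorems are absolute.

**Theorem 1** (General losses)**.** *Under Assumption 1, Algorithm 1 solves (2) in every dimension. Its expected number of hops is at most*

$$\Gamma\cdot\Lambda^4\exp\Big(O\big(\sqrt{\log n\,\log(2\Lambda)}\big)\Big)=\Gamma\,(n+\kappa)^{o(1)}.$$

**Theorem 2** (Least squares)**.** *Under Assumption 1, Algorithm 2 solves (2) for least squares with $O(\Gamma\Lambda^4)$ expected hops.*

**Theorem 3** (Lower bound)**.** *Fix any $G$, $(v_i)$, $(L_i)$, $R$ and $\epsilon$, and let $d\ge n$. Suppose that a vector protocol solves (2) for all least squares data satisfying Assumption 1. Then on some such data it sends $\Omega(\Gamma/\log^2n)$ messages in expectation.*

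Up to the stated factors, neither gossip nor the use of many tokens saves messages over one token. The weights $L_i$ of [1] do lead to an optimal method. They must be truncated and used at many scales, with each sample visited many times.

## V. Technical proofs

Lemmas 4–6 serve the upper bounds. Lemmas 7 and 8 serve the lower bound.

**Lemma 4** (Backbones)**.** *There are a node $o$ and trees $F(k)\ni o$ satisfying (3).*

*Proof.* The function $\sum_iq_i(k)$ is positive, continuous and nonincreasing. Hence it equals $k$ at a unique $k_*\le n$. Let $F_*$ attain $\Psi(k_*)$, and choose any $o\in F_*$. Since $\mathrm{dist}(v_i,o)\le\mathrm{dist}(v_i,F_*)+|F_*|$,

$$\sum_iq_i(k_*)\,\mathrm{dist}(v_i,o)\le\Psi(k_*)\le\Gamma .$$

So $F(k)=\{o\}$ works for $k\ge k_*$. For $k<k_*$, let $F$ attain $\Psi(k)$. Then

$$k\,\mathrm{dist}(o,F)\le\sum_iq_i(k_*)\big(\mathrm{dist}(v_i,o)+\mathrm{dist}(v_i,F)\big)\le2\Gamma .$$

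Join $o$ to $F$ by a shortest path. ∎

**Lemma 5** (Outer loop)**.** *Suppose that $\|w_{t+1}-\mathrm{prox}_g(z_t)\|\le\eta$ for all $t$ in Algorithm 1. Then*

$$\|w_{KT}-\mathrm{prox}_{h_S}(z)\|\le\sqrt2K\big(e^{-T/2}+2K\eta\big).$$

*Proof.* Let $\lambda=K^2-1$, $w^\circ=\mathrm{prox}_{h_S}(z)$, and

$$M(y)=\min_{w\in\mathcal W}\ h_S(w)+\tfrac12\|w-z\|^2+\tfrac\lambda2\|w-y\|^2 .$$

This Moreau envelope is $\lambda$-smooth and $\lambda/K^2$-strongly convex, with minimizer $w^\circ$. It satisfies

$$y-\nabla M(y)/\lambda=\mathrm{prox}_g\big(K^{-2}z+(1-K^{-2})y\big).$$

The loop is therefore Nesterov's method on $M$, with an error of at most $\eta$ in each step. From any pair $(w_{t-1},w_t)$, an exact step multiplies

$$\mathcal E_t=M(w_t)-M(w^\circ)+\frac{\lambda}{2K^2}\|w_{t-1}+K(w_t-w_{t-1})-w^\circ\|^2$$

by at most $1-1/K$. This is the standard potential inequality for that method [20].

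Since $\|\nabla M\|^2\le2\lambda(M-M(w^\circ))$, the function $\sqrt{M-M(w^\circ)}$ is $\sqrt{\lambda/2}$-Lipschitz. Hence $\sqrt{\mathcal E_{t+1}}$ is $\sqrt\lambda$-Lipschitz in $w_{t+1}$, and

$$\sqrt{\mathcal E_{t+1}}\le\big(1-\tfrac1{2K}\big)\sqrt{\mathcal E_t}+\sqrt\lambda\,\eta .$$

The claim follows from $\mathcal E_0\le\lambda$ and $\|w_t-w^\circ\|^2\le2K^2\mathcal E_t/\lambda$. ∎

For the inner loop, fix $S$ of level $j<J$ and a point $z'$. Put $\beta_i=\ell_i/(\rho_{ij}K^{2j+2})$ and $p_i=\rho_{i,j+1}/\rho_{ij}$. Then $\alpha_i$ is $\beta_i$-Lipschitz, and

$$\sum_{i\in S}\beta_i\le B,\qquad p_i<1\ \Longrightarrow\ \beta_i/p_i=1/5.\tag{4}$$

Define

$$a^*=\mathrm{prox}_g(z'),\qquad d_i(a)=|\alpha_i(a)-\alpha_i(a^*)|,\qquad\Phi(a)=\sum_{i\in S}d_i(a)^2/\beta_i .$$

By (4), $\sqrt\Phi$ is $\sqrt B$-Lipschitz.

**Lemma 6** (Inner step)**.** *Fix $a$, let $S'$ be a random child of $S$, and put*

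$$a^+=\mathrm{prox}_{h_{S'}}\big(z'-\nabla g(a)+\nabla h_{S'}(a)\big).$$

*Then $\mathbb E\,\Phi(a^+)\le\Phi(a)/4$.*

*Proof.* Let $\chi_i$ indicate that $i\in S'$, so that $\nabla h_{S'}=\sum_i\chi_i\alpha_iu_i/p_i$. Put

$$\Delta=a^+-a^*,\qquad e=\sum_i(\chi_i/p_i-1)\big(\alpha_i(a)-\alpha_i(a^*)\big)u_i .$$

Independence and (4) give $\mathbb E\|e\|^2\le\Phi(a)/5$. Adding the optimality inequalities for $a^+$ and $a^*$ gives

$$\langle\nabla h_{S'}(a^+)-\nabla h_{S'}(a^*),\Delta\rangle\le\langle e,\Delta\rangle-\|\Delta\|^2\le\|e\|^2/4 .$$

By cocoercivity, the left side is at least $\sum_i\chi_id_i(a^+)^2/(p_i\beta_i)$.

Let $a^i$ be the value of $a^+$ when $\chi_i$ is set to 1. It is independent of $\chi_i$, so taking expectations yields

$$\sum_i\mathbb E\,d_i(a^i)^2/\beta_i\le\Phi(a)/20.\tag{5}$$

We pass from $a^i$ to $a^+$ by leave-one-out stability, as in [21]. Suppose $\chi_i=0$. The optimality condition for $a^i$ is that for $a^+$, with the argument of the proximal map shifted by $-(\alpha_i(a^i)-\alpha_i(a))u_i/p_i$. Proximal maps are nonexpansive, so

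$$\|a^i-a^+\|\le\big(d_i(a^i)+d_i(a)\big)/p_i .$$

By (4), this gives $d_i(a^+)\le\frac65d_i(a^i)+\frac15d_i(a)$. The same inequality is trivial when $\chi_i=1$. Minkowski's inequality and (5) now give

$$\sqrt{\mathbb E\,\Phi(a^+)}\le\Big(\frac6{5\sqrt{20}}+\frac15\Big)\sqrt{\Phi(a)}\le\tfrac12\sqrt{\Phi(a)} .\qquad∎$$

The next lemma hides a Wishart matrix in the inner products between the two sides of a cut. Its proof uses the conditioning argument of Braverman, Hazan, Simchowitz and Woodworth [22].

**Lemma 7** (One cut)**.** *There is an absolute constant $c_*>0$ with the following property. For each $m\ge800$, there are a fixed $y\in\mathbb R^m$ and random $m\times2m$ matrices $X_+,X_-$ with unit rows such that*

$$\mathcal R(w)=\|X_+w-y\|^2+\|X_-w+y\|^2$$

*always has a zero in the unit ball, and the following holds.*

*Let $U\subset V$, and identify $\mathbb R^{2m}$ with a block of coordinates of $\mathbb R^d$. Suppose that the labels are fixed and that each data vector is one of:*

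- *a fixed multiple of a row of $X_+$, held in $U$;*
- *a fixed multiple of a row of $X_-$, held outside $U$;*
- *a fixed vector orthogonal to the block.*

*Then, for any vector protocol, the probability that at most $m/800$ messages cross the boundary of $U$ and the output has $\mathcal R\le c_*/m^2$ is at most $1/8$.*

*Proof.* Let $\tau=1/20$ and $c_*=2\tau^4/9$. For $\nu\in\{m,m-1\}$, let $\Xi$ be an $m\times\nu$ standard Gaussian matrix, padded with a zero column if $\nu=m-1$. Put

$$Y=\frac{\Xi}{3\sqrt m},\qquad W=YY^\top,\qquad y=\frac{\tau e_1}{3\sqrt m}.$$

The bound $\Pr(\|\Xi\|>2\sqrt m+t)\le e^{-t^2/2}$ [23] shows that $W\preceq I$ except with probability $e^{-m/2}$. When $W\preceq I$, define $X_\pm=[(I-W)^{1/2},\ \pm Y]$. Then $X_\pm X_\pm^\top=I$ and $X_+X_-^\top=I-2W$. For $w=(w',w'')$,

$$\mathcal R(w)=2\|(I-W)^{1/2}w'\|^2+\frac2{9m}\|\Xi w''-\tau e_1\|^2 .$$

*The case $\nu=m$.* Here $\mathcal R$ has a zero of norm $\tau\|\Xi^{-1}e_1\|$. The reciprocal of $\|\Xi^{-1}e_1\|$ is the distance from the first row of $\Xi$ to the span of the others. This is the absolute value of a standard Gaussian, so the zero lies in the unit ball with probability at least $1-\tau$. The distribution in the lemma is this one, conditioned on that event and on $W\preceq I$. The conditioning event has probability at least $0.94$.

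*The case $\nu=m-1$.* The left kernel of $\Xi$ is spanned by a uniform unit vector $\xi$, and $\min\mathcal R\ge2\tau^2\xi_1^2/(9m)$. The density of $\xi_1$ is at most $\sqrt{m/(2\pi)}$. Hence $\min\mathcal R\le c_*/m^2$ has probability at most $\tau$.

*Simulation.* Fix the coins of the protocol. The block component of every stored vector is $X_+^\top\alpha+X_-^\top\beta$, where $\alpha,\beta$ are determined by the announcements. Whenever a message crosses the cut, query $W\alpha$ and $W\beta$ for that message.

For a vector held in $U$, the coefficient $\beta$ lies in the span of queried vectors. For a vector held outside $U$, the same is true of $\alpha$. The block contributes

$$\alpha^\top\alpha'+\beta^\top\beta'+\alpha^\top(I-2W)\beta'+\alpha'^\top(I-2W)\beta$$

to an inner product. So the queries determine every announcement. Two more queries determine $\mathcal R$ at the output.

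We obtain a test that makes at most $m/200$ matrix-vector queries to $W$. When $W\preceq I$, it accepts exactly on the event in the lemma. Under $\nu=m-1$, it accepts with probability at most $\tau+e^{-m/2}$.

*Indistinguishability.* By rotation invariance, we may take the first query to be $e_1$. The Bartlett decomposition gives

$$\Xi\Xi^\top=\begin{pmatrix}\omega&\sqrt\omega\,\psi^\top\\ \sqrt\omega\,\psi&\psi\psi^\top+\Xi'\Xi'^\top\end{pmatrix}.$$

Here $\omega\sim\chi^2_\nu$, $\psi\sim\mathcal N(0,I_{m-1})$, and the $(m-1)\times(\nu-1)$ standard Gaussian matrix $\Xi'$ are independent. Each later query can be answered from $(\omega,\psi)$ and one query to $\Xi'\Xi'^\top$.

By induction, the transcript of $t$ queries depends on $\nu$ only through independent variables with laws $\chi^2_\nu,\dots,\chi^2_{\nu-t+1}$. The divergence $\mathrm{KL}(\chi^2_a\,\|\,\chi^2_{a-1})$ is the second-order Taylor remainder of the log-gamma function between $a/2$ and $(a-1)/2$. That function has second derivative at most $1/(x-1)$ at $x>1$. For $a\ge m/2$, the divergence is therefore at most $1/(4(a-3))\le1/m$.

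By Pinsker's inequality, the two transcripts are within total variation $1/20$. Under $\nu=m$, the test thus accepts with probability less than $0.11$. After conditioning, the probability is less than $0.11/0.94<1/8$. ∎

We now locate many cuts at once. Fix $k$, and for $U\subseteq V$ put $q(U)=\sum_{i:v_i\in U}q_i(k)$. Consider nonempty node sets $V_1,\dots,V_t$, with $t\ge2$, at pairwise distance at least $r>0$. Give them weights $\omega_c=\min\{k,q(V_c)\}$. Let $\Upsilon$ be the maximum, over all such families, of

$$r\Big(\sum_c\omega_c-\max_c\omega_c\Big).$$

**Lemma 8** (Separated sets)**.** $\Psi(k)=O(N+\Upsilon\log^2n)$.

*Proof.* We gather demand at centers, as in [24], and then use ball growing [25].

Let $k'=\min\{k,\frac23q(V)\}$, and let $\mathcal B(v,r)$ denote a closed ball in $G$. Let $r(v)$ be the least integer with $q(\mathcal B(v,r(v)))\ge k'$. Scan the nodes in order of increasing $r(v)$. Make $v$ a center if its distance to every earlier center exceeds $4r(v)$.

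Every node $v$ is then within $4r(v)$ of a center. For distinct centers $z,z'$, the balls $\mathcal B(z,r(z))$ and $\mathcal B(z',r(z'))$ are at distance at least $\mathrm{dist}(z,z')/2$.

*Connecting the centers.* If there is only one center, take it as $F$. Otherwise two disjoint balls have mass at least $k'$, which forces $k'=k$. Order the centers so that each is a farthest one from its predecessors, and let $D_t$ be that distance for the $t$-th center. The first $t$ centers are pairwise at least $D_t$ apart. Their balls show that $(t-1)kD_t/2\le\Upsilon$. Hence some tree $F$ contains all the centers and satisfies

$$k|F|\le k\sum_{t\ge2}D_t=O(\Upsilon\log N).$$

*Reaching the centers.* It remains to bound $\sum_vq(v)r(v)$. Nodes with $q(v)<1/N$ contribute at most $N$. The other nodes contribute $\sum_{r=1}^Nq(X_r)$, where

$$X_r=\{v:q(v)\ge1/N,\ r(v)\ge r\}.$$

It suffices to show that $r\,q(X_r)=O(\Upsilon\log n)$.

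Let $t_0=\lceil\log_2(nN)\rceil+1$ and $s=r/(2t_0)$. Starting from $X=X_r$, repeat the following until $X$ is empty. Pick $z\in X$ and the least integer $t\ge0$ with

$$q\big(X\cap\mathcal B(z,(t+1)s)\big)\le2\,q\big(X\cap\mathcal B(z,ts)\big).$$

These masses lie in $[1/N,n]$, so $t<t_0$. Keep the set $X\cap\mathcal B(z,ts)$, and delete $\mathcal B(z,(t+1)s)$ from $X$.

The kept sets are at least $s$ apart and have total mass at least $q(X_r)/2$. Each lies within $r/2$ of its starting node $z\in X_r$, so its mass is less than $k'$.

If no kept set has mass above $q(X_r)/4$, then $\Upsilon\ge s\,q(X_r)/4$. Otherwise let $V_1$ be such a set, grown from $z$, and let $V_2=\{v:\mathrm{dist}(v,z)\ge r\}$. Then $q(V_2)>q(V)-k'\ge k'/2\ge q(V_1)/2$. The two sets are at least $r/2$ apart, so $\Upsilon\ge r\,q(X_r)/16$. ∎

### Proof of Theorem 1

We have $J=O(\sqrt\Lambda)$ and $\ln(1/\sigma)=O(\Lambda+\ln T)$. A large enough $C_0$ therefore ensures

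$$3Ke^{-T/2}\le\delta_J.\tag{6}$$

**Claim 1.** *Fix a set $S$ of level $j$ and a point $z$. With probability at least $1-\zeta_j$, over the descendants of $S$ and the random shifts, $\mathrm{Solve}(S,z)$ is within $\delta_j$ of $\mathrm{prox}_{h_S}(z)$.*

We use downward induction on $j$. The case $j=J$ is immediate.

*One pass of the inner loop.* Run the inner loop with a fixed point $z'$ in place of $z_t$. Let $\mathcal A_s$ be the event that its first $s$ recursive calls are $\delta_{j+1}$-accurate.

The input of call $s$ depends only on $S_s$ and on the earlier calls, which use other children. Given $S_s$, it is thus independent of the descendants of $S_s$. The induction hypothesis gives $\Pr(\mathcal A_T^c)\le T\zeta_{j+1}$.

Put $e_s=\big(\mathbb E[\Phi(a_s)\mathbf 1_{\mathcal A_s}]\big)^{1/2}$. The child $S_s$ is independent of $a_{s-1}$ and $\mathcal A_{s-1}$. Lemma 6 and the Lipschitz bound on $\sqrt\Phi$ give

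$$e_s\le\tfrac12e_{s-1}+\sqrt B\,\delta_{j+1},\qquad e_0\le\sqrt B .$$

By (6), $e_T\le3\sqrt B\,\delta_{j+1}$.

A randomly shifted grid of spacing $\eta_j$ separates two numbers with probability at most their distance divided by $\eta_j$. Also, $\sum_id_i\le\sqrt{B\Phi}$ by Cauchy–Schwarz. So the probability that $\alpha_i(a_T)$ and $\alpha_i(a^*)$ round differently for some $i$ is at most

$$T\zeta_{j+1}+\frac{3B\delta_{j+1}}{\eta_j}=T\zeta_{j+1}+\zeta_J\le2T\zeta_{j+1}.\tag{7}$$

*Reusing the children.* Define an ideal outer loop with the same shifts $\theta_t$. It rounds $\alpha_i(\mathrm{prox}_g(z_t))$ in place of $\alpha_i(a_T)$. Its $t$-th input $\bar z_t$ depends only on $S$, $z$ and $\theta_0,\dots,\theta_{t-1}$. It is therefore independent of the descendants of $S$, of $\theta_t$, and of the shifts inside recursive calls.

Thus (7) applies with $z'=\bar z_t$ for each $t$. By a union bound, all $KT$ of these passes round as the ideal loop does, except with probability $2KT^2\zeta_{j+1}=\zeta_j$. When they do, induction on $t$ shows that the actual and ideal loops coincide.

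The point $a^*=\mathrm{prox}_g(z_t)$ satisfies $a^*=\Pi(z_t-\nabla g(a^*))$. Each ideal step therefore has error at most $n\eta_j$. By Lemma 5 and (6), the final error is at most $(\sqrt2/3+\sqrt2/4)\delta_j\le\delta_j$. This proves Claim 1.

*Accuracy.* With probability at least $2/3$, the top call returns $w$ with $\|w-\bar w\|\le\sigma$. The final projected gradient step produces $w^+\in\mathcal W$ with

$$P(w^+)-P(\bar w)\le\tfrac{\kappa+1}2\|w-\bar w\|^2\le\tfrac12.\tag{8}$$

Since $h\le P\le h+\frac12$ on $\mathcal W$, we get $h(w^+)\le\min_{\mathcal W}h+1$.

*Cost.* There are $(KT^2)^j$ calls of level $j<J$, and each makes at most $2KT^2$ tours of $F_j$. Since $K^j|F_j|\le3\Gamma$, all tours together take $O(KT^{2J}\Gamma)$ hops.

There are $T^j$ samples of level $j\ge1$. Each contains point $i$ with probability $\rho_{ij}\le5q_i(K^j)$. The token makes the copies during one tour of $F_0$, using one round trip per copy. By (3), this takes $O(T^J\Gamma)$ expected hops. The final step and the delivery take $O(N)$ hops.

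Finally, $KT^{2J}\le2T^2\exp\big(3\sqrt{\ln n\ln T}\big)$. ∎

### Proof of Theorem 2

Work in the span of the data, which has dimension at most $n$. For $j\ge1$, the matrix

$$(H+4^jI)^{-1/2}(\hat H_j-H)(H+4^jI)^{-1/2}$$

is a sum of independent centered terms of norm at most $1/\gamma$, with total variance at most $I/\gamma$. By the matrix Bernstein inequality [26], its norm exceeds $t\le1$ with probability at most $2ne^{-\gamma t^2/3}$. Take $t=1/(2J)$. With probability at least $2/3$, for all $j$ and all $\mu\ge1$,

$$e^{-1/J}(H+\mu4^jI)\preceq A_j\preceq e^{1/J}(H+\mu4^jI).$$

On this event, $\frac14e^{-2/J}A_{j+1}\preceq A_j\preceq e^{2/J}A_{j+1}$.

*The preconditioner.* We show by downward induction that $c_j^{-1}A_j^{-1}\preceq Z_j\preceq A_j^{-1}$. If this holds for $j+1$, the eigenvalues of $YA_j$ lie in $[a,1]$. The map $t\mapsto4t(1+a-t)/(1+a)^2$ sends $[a,1]$ into $[1/c_j,1]$, which proves it for $j$.

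Moreover $c_j\le e^{4/J}c_{j+1}+1$, so $c_0\le e^4(J+1)$. Each iteration in step 3 multiplies the $A_0$-norm of the error by at most $1-1/c_0$.

*The bisection.* We have $\bar w=w(\mu^*)$, where $\mu^*$ is the value sought in step 4. Since $0\preceq H\preceq\kappa I$, this value lies in $[\mu_0,\mu_0+\kappa]$, where $\mu_0=\max\{1,\|b\|-\kappa\}$.

On this interval, $\|w(\mu)\|$, $\|dw/d\mu\|$ and the condition number of $A_0$ are at most $1+\kappa$. Let $\delta=B^{-C}$ for a large constant $C$. Then $O(J\Lambda)$ iterations compute $w(\mu)$ to within $\delta$.

Stop the bisection if the computed norm is within $\delta$ of 1. In an eigenbasis of $H$, the coordinates of $w(\mu)$ keep their signs and shrink as $\mu$ grows. Also, $\|w(\mu^*)\|$ either equals 1 or lies between $\|w(\mu)\|$ and 1. At such a stop, therefore,

$$\|w(\mu)-w(\mu^*)\|^2\le\big|\,\|w(\mu)\|^2-\|w(\mu^*)\|^2\big|=O(\delta).$$

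If the bisection never stops early, every comparison is correct, and $O(\Lambda)$ halvings give the same accuracy. We finish as in (8).

*Cost.* Applying $Z_0$ takes $2^j$ tours of $F_j$ for each $j<J$, which is $O(J\Gamma)$ hops. All tours therefore take $O(J^2\Lambda^2\Gamma)$ hops. Copying the samples takes $O(J\gamma\Gamma)$ expected hops. Both quantities are $O(\Lambda^4\Gamma)$. ∎

### Proof of Theorem 3

Let $M^*$ be the protocol's largest expected number of messages over all admissible data. By Lemma 8, it suffices to prove that $M^*=\Omega(N+\Upsilon)$ for every $k$.

*Every node must speak.* Let $\ell=\min_i\ell_i$. Give one point at each node $v$ the loss $\frac\ell2(w_v-y)^2$, and give all other points zero loss. If a node $v\ne1$ sends nothing, the output has $w_v=0$. Comparison with $(1,\dots,1)/\sqrt N$ shows that its error is at least $\ell y(\sqrt N-\sqrt{N-1})-\ell/2$. This exceeds 1 for large $y$. Hence $M^*\ge\frac23(N-1)$.

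*The cuts.* Take a family attaining $\Upsilon$. We may assume that $r$ is an integer and that $\omega_1\ge\omega_2\ge\cdots$. Pair $V_{2c}$ with $V_{2c-1}$. Then $r\sum_c\omega_{2c}\ge\Upsilon/2$. For integers $0\le s<r/2$, let

$$U_{c,s}=\{v:\mathrm{dist}(v,V_{2c})\le s\}.$$

This set contains $V_{2c}$ and misses $V_{2c-1}$. For fixed $c$, the boundaries of these sets are edge-disjoint. For different $c$, the sets themselves are disjoint. So every edge lies in at most two of the boundaries.

For each $c$, the largest of these sets has at least $r/2$ nodes. There are thus at most $2N/r$ pairs.

Let $C_1=\sqrt{8/c_*}$ and $m_c=\lfloor\omega_{2c}/C_1\rfloor$. Discard the pairs with $m_c<800$. They contribute $O(N)$ to $r\sum_c\omega_{2c}$, so the remaining pairs satisfy

$$\Upsilon=O\Big(N+r\sum_cm_c\Big).\tag{9}$$

If no pair remains, we are done.

*The data.* Each set of pair $c$ has mass at least $2m_c$, and every $q_i(k)$ is at most 1. Its points therefore contain $m_c$ disjoint groups of mass at least 1. In each group, $\sum_i\ell_i\ge k^2$.

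For each pair, draw an independent instance of Lemma 7 with $m=m_c$, on its own block of coordinates. This uses at most $n$ coordinates. Multiply its labels by $R_c$, where $R_c^2=m_c/\sum_{c'}m_{c'}$, and call the resulting residual $\mathcal R_c$.

Assign the rows of $X_+$ to the groups in $V_{2c}$, and the rows of $X_-$ to the groups in $V_{2c-1}$. A point in a group with row $u$ and label $y$ receives the loss $\frac{\ell_i'}2(u^\top w-y)^2$. Here $0\le\ell_i'\le\ell_i$, and the $\ell_i'$ sum to $k^2$ over the group. All other points receive zero loss.

These are admissible least squares data, and

$$h=\frac{k^2}2\sum_c\mathcal R_c .$$

Since $\sum_cR_c^2=1$, we have $\min_{\mathcal W}h=0$.

*Counting messages.* Call pair $c$ solved if the output has $\mathcal R_c\le c_*R_c^2/m_c^2$, and let $\pi_c$ be the probability of this event. Since $k\ge C_1m_c$, an unsolved pair adds more than $4R_c^2$ to $h$. When the protocol succeeds, the values $R_c^2$ of the solved pairs thus sum to at least $3/4$. Hence

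$$\sum_cR_c^2\pi_c\ge\tfrac23\cdot\tfrac34=\tfrac12 .$$

Condition on the other blocks and apply Lemma 7, rescaled by $R_c$. The expected number of messages across the boundary of $U_{c,s}$ is at least $\frac{m_c}{800}(\pi_c-\frac18)$. Summing over $c$ and $s$ gives

$$2M^*\ge\Big\lceil\frac r2\Big\rceil\sum_c\frac{m_c}{800}\Big(\pi_c-\frac18\Big)\ge\frac{3r}{12800}\sum_cm_c .$$

Together with (9), this gives $M^*=\Omega(N+\Upsilon)$. ∎

## VI. Results on Specific Graphs

Choosing $F$ in (1) to be a spanning tree or a single node shows that, on every graph,

$$\Gamma\le N+\min\big\{nD,\ N^{2/3}(D\kappa)^{1/3}\big\}.\tag{10}$$

This is the better of collecting all the data and routing the method of [12].

Now let all $L_i$ be equal, so that $q_i(k)=q=\min\{1,\kappa/(nk^2)\}$. On a star with $n/N$ points per node, $\Psi(k)\asymp N\min\{k,qn/N\}$.

On a torus of fixed dimension $s$ with $n=N$, some tree with $O(N/r^{s-1})$ edges passes within $O(r)$ of every node. Conversely, the $r$-neighborhood of a tree $F$ has $O((|F|+r)r^{s-1})$ nodes. Taking $r$ of order $\min\{k/q,N\}^{1/s}$ gives

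$$N+\Psi(k)\asymp N+Nq\min\{k/q,N\}^{1/s}.$$

For $s=1$, the right side is largest where $k=qN$. For $s\ge2$, it is largest at $k=\sqrt{\kappa/N}$. We obtain the following orders.

| Graph | Points per node | $\Gamma$ |
|---|---|---|
| Ring | 1 | $N+N\min\{N,\kappa^{1/3}\}$ |
| Torus of dimension $s\ge2$ | 1 | $N+N\min\{N^{1/s},(\kappa/N)^{1/(2s)}\}$ |
| Diameter $O(\log N)$, such as an expander | 1 | between $N$ and $O(N\log N)$ |
| Star | $n/N$ | $N+\min\{n,N^{2/3}\kappa^{1/3}\}$ |

On the ring and the star, Theorem 3 shows that (10) is already optimal up to logarithms. On tori of dimension at least two, Theorems 1 and 2 improve on (10) by a polynomial factor over a wide range of $\kappa$.

The position of the large $L_i$ matters as well as their mean. On a ring with one point per node, give $\sqrt N$ nodes the value $\ell_i=N$ and the others $\ell_i=1/N$. If the heavy nodes are consecutive, taking $F$ to be one of them for $k\ge1$ gives $\Gamma=\Theta(N)$. If they are evenly spaced, $k=\sqrt N$ and (10) give $\Gamma=\Theta(N^{3/2})$. The two problems have the same graph and the same list of constants.

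We do not know whether the factor in Theorem 1 can be made polylogarithmic, or whether $\Gamma$ can be reached without copying data points. The complexity in bits, and in dimension much smaller than $n$, also remains open.
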